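# Optimal reinsurance and impulse dividends under thinning structure: a short proof

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper, we give a short proof of the theorem of Chen, Yuen and Wang (2020) on optimal reinsurance and dividends, with fixed costs and taxes, for a diffusion model with two thinning-dependent classes of business. We first maximize a static mean-variance criterion over all reinsurance treaties by expanding a square. The maximum is a strictly decreasing function of the risk aversion, and its inverse turns the Hamilton-Jacobi-Bellman equation into one separable first-order equation on the whole half-line. This yields the excess-of-loss retentions, the two dividend barriers and the closed-form value function in a single construction for all parameter values. The argument extends to any number of classes.

## 1. Introduction

An insurer that pays dividends reduces the reserve that protects it from ruin, and one that buys reinsurance gives up income for safety. For diffusion models, the dividend problem goes back to Jeanblanc-Picqué and Shiryaev (1995), among others. Proportional reinsurance was added by Højgaard and Taksar (1999), and excess-of-loss reinsurance by Asmussen et al. (2000). A fixed cost per payment leads to impulse control and quasi-variational inequalities (QVI); see Cadenillas et al. (2006), Loeffen (2009), Bai et al. (2010), and Chen and Yuen (2016).

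When the classes of business are dependent, their retentions are coupled. Bai et al. (2013) minimized the ruin probability for two classes with a common shock. Under the more general thinning structure of Wang and Yuen (2005), Masoumifard and Zokaei (2020) characterized the value of a dividend problem as a viscosity solution. Chen, Yuen and Wang (2020), hereafter CYW, solved the two-class diffusion problem with fixed costs and taxes. Their Theorem 6.1 gives the value function in closed form and shows that excess-of-loss reinsurance with two dividend barriers is optimal. Related models were recently solved, configuration by configuration, by Boonen and Dela Vega (2025) and Wang et al. (2026).

The only earlier proof of this theorem known to us is that of CYW. It begins with a pathwise reduction to excess-of-loss treaties. It then compares the zeros of two auxiliary functions, and builds a solution from three or four pieces according to their order. For the verification theorem and most of the checking of the QVI, it refers to Chen and Yuen (2016).

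In this paper, the whole theorem is proved directly, with three simplifications. Firstly, one quadratic identity finds the global maximizer of the Hamiltonian among all treaties. It replaces the pathwise reduction, the first-order conditions and the separate study of a vanishing retention. Secondly, our unknown is the ratio of the value function to its derivative, rather than a retention. This ratio satisfies the same equation whether a retention is zero, positive or infinite, so there are no cases to separate and no matching constants between reinsurance regimes. Thirdly, the construction uses only continuity and monotonicity of the maximized Hamiltonian, and the derivative computations in Lemmas 5.1 and 5.2 of CYW are not needed. The only results we quote for the proof are Itô's formula and a standard existence theorem for one-dimensional stochastic differential equations.

Several ingredients are borrowed. For a single class, claim-by-claim maximization of the Hamiltonian is used, for instance, by Guan et al. (2020). Reducing a one-dimensional control problem to a static comparison of drift and variance goes back to Pestien and Sudderth (1985). The functions $\ell_1,\ell_2$ below are those of CYW. Our first-order equation comes from the classical Riccati substitution, and where both retentions are positive and finite it is their equation (5.10) in another variable. The area condition for the barriers and the verification argument follow Cadenillas et al. (2006) and Chen and Yuen (2016).

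Section 2 states the problem, and Section 3 solves its static part. Section 4 proves the verification theorem, and Section 5 constructs the solution to the QVI. The main theorem is in Section 6. Section 7 treats more than two classes.

## 2. The model

Events of finitely many types $i$ arrive according to independent Poisson processes with rates $\lambda_i$. An event of type $i$ causes a claim in class $j\in\{1,2\}$ with probability $p_{ij}$, independently for the two classes. Put
$$
c_j=\sum_i\lambda_ip_{ij}>0\quad(j=1,2),\qquad c_3=\sum_i\lambda_ip_{i1}p_{i2},
$$
so that $0\le c_3\le\min(c_1,c_2)$. A claim $Z_j$ of class $j$ has distribution function $F_j$, mean $\mu_j$ and finite variance. The safety loadings $\eta_j$ of the insurer and $\theta_j$ of the reinsurer satisfy $\theta_j>\eta_j>0$. As in CYW, we label the classes so that $\theta_1\ge\theta_2$, and assume $0=F_j(0)<F_j(y)<1$ for $y>0$.

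A *treaty* is a pair $\mathbf q=(q_1,q_2)$ of Borel functions with $0\le q_j(z)\le z$, where $q_j(z)$ is the retained part of a claim $z$. Under the expected value principle, the diffusion approximation has drift and variance
$$
d(\mathbf q)=k_0+\sum_{j=1}^2c_j\theta_jE[q_j(Z_j)],\qquad
b^2(\mathbf q)=\sum_{j=1}^2c_jE[q_j(Z_j)^2]+2c_3E[q_1(Z_1)]E[q_2(Z_2)],
$$
where $k_0=\sum_jc_j(\eta_j-\theta_j)\mu_j<0$.

We identify $\mathbf m=(m_1,m_2)\in[0,\infty]^2$ with the excess-of-loss treaty $q_j(z)=z\wedge m_j$, and write
$$
g_j(y)=E[Z_j\wedge y]=\int_0^y(1-F_j(z))\,dz.
$$
Both $d(\mathbf m)$ and $b(\mathbf m)$ are continuous and nondecreasing in $\mathbf m$. For every treaty,
$$
\tfrac12b^2(\mathbf q)\le K_1:=\tfrac12b^2(\infty,\infty),\qquad
d(\mathbf q)\le K_2:=d(\infty,\infty)=\sum_jc_j\eta_j\mu_j. \tag{2.1}
$$

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. A strategy $\alpha$ consists of treaties $\mathbf q_t$, dividend times $\tau_n$ and dividend amounts $\xi_n$. Its surplus, with $X_{0-}=x\ge0$, is
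$$
X_t=x+\int_0^td(\mathbf q_s)\,ds+\int_0^tb(\mathbf q_s)\,dB_s-\sum_{\tau_n\le t}\xi_n,
$$
and its ruin time is $\tau=\inf\{t\ge0:X_t<0\}$.

**Definition 2.1.** *A strategy is admissible if*

1. *$(\mathbf q_t)$ is progressively measurable;*
2. *the $\tau_n\in[0,\infty]$ are stopping times, strictly increasing while finite, with $\tau_n\to\infty$ a.s.;*
3. *$\xi_n$ is $\mathcal F_{\tau_n-}$-measurable, and $0<\xi_n\le X_{\tau_n-}$ when $\tau_n<\infty$.*

Given a discount rate $\delta>0$, a fixed cost $K>0$ and a tax rate $1-k\in(0,1)$, set
$$
V_\alpha(x)=E\sum_{\tau_n\le\tau}e^{-\delta\tau_n}(k\xi_n-K),\qquad V(x)=\sup_{\alpha\text{ admissible}}V_\alpha(x), \tag{2.2}
$$
where only finite $\tau_n$ contribute. Thus a final payment of the whole surplus is counted, as the optimal strategy of CYW requires. Their formula is printed with $\tau_n<\tau$, and Remark 6.2 shows that this gives the same $V$.

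## 3. The form of optimal reinsurance

For $\gamma\in\mathbb R$, define
$$
J_\gamma(\mathbf q)=d(\mathbf q)-\frac\gamma2b^2(\mathbf q),\qquad h(\gamma)=\sup_{\mathbf q}J_\gamma(\mathbf q),
$$
where the supremum is over all treaties.

**Lemma 3.1.** *Let $\gamma>0$, and suppose that $\mathbf m\in[0,\infty)^2$ satisfies*
$$
m_j=w_j^+,\quad\text{where}\quad w_j=\frac{\theta_j}{\gamma}-\frac{c_3}{c_j}\,g_{3-j}(m_{3-j}),\qquad j=1,2. \tag{3.1}
$$
*Then $J_\gamma(\mathbf m)=h(\gamma)$.*

**Proof.** Given a treaty $\mathbf q$, put $Y_j=Z_j\wedge m_j$ and $D_j=q_j(Z_j)-Y_j$. Expanding the square gives
$$
J_\gamma(\mathbf q)-J_\gamma(\mathbf m)=\gamma\sum_jc_jE[(w_j-Y_j)D_j]-\frac\gamma2Q, \tag{3.2}
$$
where
$$
Q=\sum_jc_jE[D_j^2]+2c_3E[D_1]E[D_2]\ge c_3\big(E[D_1]+E[D_2]\big)^2\ge0.
$$
Now $Y_j$ is the point of $[0,Z_j]$ nearest to $w_j$, and $Y_j+D_j$ lies in the same interval. Hence $(w_j-Y_j)D_j\le0$, and (3.2) is nonpositive. $\Box$

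To solve (3.1), let
$$
\ell_1(y)=\theta_2y-\frac{c_3}{c_2}\theta_1g_1(y),\qquad \ell_2(y)=\theta_1y-\frac{c_3}{c_1}\theta_2g_2(y),\qquad y\ge0.
$$
Both functions are continuous and convex, vanish at $0$ and tend to $\infty$. In particular, $\ell_1^+$ is nondecreasing. Also $\ell_2$ is strictly increasing, because $c_3\theta_2/c_1\le\theta_1$ and $F_2>0$ on $(0,\infty)$. Define
$$
\rho(y)=\ell_2^{-1}\big(\ell_1(y)^+\big),\qquad A(y)=\frac{c_1\theta_1}{c_1y+c_3g_2(\rho(y))}.
$$
Then $\rho$ is continuous and nondecreasing from $0$ to $\infty$, and $A$ is a decreasing homeomorphism of $(0,\infty)$. Put
$$
\mathbf m(\gamma)=\begin{cases}(y,\rho(y))\ \text{ with } y=A^{-1}(\gamma),&\gamma>0,\\ (\infty,\infty),&\gamma\le0.\end{cases} \tag{3.3}
$$
This map from $\mathbb R$ to $[0,\infty]^2$ is continuous and nonincreasing. It tends to $(0,0)$ as $\gamma\to\infty$, and $b(\mathbf m(\gamma))>0$ for every $\gamma$.

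**Lemma 3.2.** *For every $\gamma\in\mathbb R$, we have $h(\gamma)=J_\gamma(\mathbf m(\gamma))$. In particular, $h(\gamma)=K_2-K_1\gamma$ for $\gamma\le0$. Moreover, $h$ is a decreasing homeomorphism from $\mathbb R$ onto $(k_0,\infty)$.*

**Proof.** For $\gamma\le0$, the first assertion follows from (2.1). For $\gamma=A(y)$ and $\mathbf m=(y,\rho(y))$, the definition of $A$ gives $w_1=y$ and
$$
\theta_1w_2=\ell_1(y)+\frac{c_3}{c_1}\theta_2g_2(\rho(y))=\theta_1\rho(y)+\ell_1(y)-\ell_1(y)^+.
$$
Thus $w_2=\rho(y)$ if $\ell_1(y)\ge0$, and $w_2<0=\rho(y)$ otherwise. So (3.1) holds and Lemma 3.1 applies.

The function $h$ is Lipschitz, being a finite supremum of affine functions with slopes in $[-K_1,0]$. If $\gamma<\gamma'$, then $h(\gamma)\ge J_\gamma(\mathbf m(\gamma'))>h(\gamma')$, since $b(\mathbf m(\gamma'))>0$. Finally, $h(-\infty)=\infty$, and as $\gamma\to\infty$,
$$
k_0=J_\gamma(0,0)\le h(\gamma)\le d(\mathbf m(\gamma))\to k_0.\qquad\Box
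$$

## 4. QVI and verification

Write $\mathcal L^{\mathbf q}v=\frac12b^2(\mathbf q)v''+d(\mathbf q)v'$, where $v''$ is the right derivative of $v'$. The QVI for (2.2) consists of
$$
\mathcal L^{\mathbf q}v(x)\le\delta v(x)\qquad\text{for all treaties }\mathbf q\text{ and all }x\ge0, \tag{4.1}
$$
$$
v(x)-v(y)\ge k(x-y)-K\qquad\text{for all }0\le y<x, \tag{4.2}
$$
with one of the two tight at each $x>0$.

**Definition 4.1.** *Let $0\le\tilde x<\hat x$. Let $\mathbf r:[0,\infty)\to[0,\infty]^2$ be continuous, with $b(\mathbf r(\cdot))$ positive and nondecreasing. The two-barrier strategy $(\mathbf r,\tilde x,\hat x)$ uses the excess-of-loss treaty $\mathbf r(X_t)$. Until ruin, it pays the surplus down to $\tilde x$ whenever the surplus is at least $\hat x$.*

This strategy exists and is admissible. We use the following standard fact: a one-dimensional stochastic differential equation with bounded continuous coefficients has a unique strong solution if its diffusion coefficient has bounded variation and a positive lower bound. Pathwise uniqueness is due to Nakao (1972). For weak existence and the Yamada-Watanabe theorem, see Karatzas and Shreve (1991, Sections 5.3 and 5.4).

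With $\mathbf r(x)=\mathbf r(0)$ for $x<0$, this fact applies to $dX=d(\mathbf r(X))\,dt+b(\mathbf r(X))\,dB$. Restart the solution from $\tilde x$ after each payment, and cancel the payments after ruin. The successive passage times from $\tilde x$ to $\hat x$ are positive and i.i.d., so $\tau_n\to\infty$. The amounts paid are deterministic, so they have the required measurability.

**Theorem 4.2 (Verification).** *Let $v$ be nondecreasing, $C^1$ and piecewise $C^2$ on $[0,\infty)$, with $v(0)=0$ and $v'$ bounded. Suppose that $v$ satisfies (4.1) and (4.2). Let $\alpha^*=(\mathbf r,\tilde x,\hat x)$ be a two-barrier strategy such that*

- *(4.1) is an equality for $x<\hat x$ and $\mathbf q=\mathbf r(x)$;*
- *(4.2) is an equality for $x\ge\hat x$ and $y=\tilde x$.*

*Then $V=v=V_{\alpha^*}$.*

**Proof.** Take any admissible $\alpha$ and $T>0$, and put $S=T\wedge\tau$. No dividend exceeds the surplus, so $X\ge0$ on $[0,S]$. For $\tau_n\le\tau$, monotonicity and (4.2) give
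$$
\Delta_n:=v(X_{\tau_n-})-v(X_{\tau_n})\ge(k\xi_n-K)^+.
$$
Itô's formula holds for $C^1$, piecewise $C^2$ functions (Karatzas and Shreve, 1991, Section 3.7), and we apply it between payments. The stochastic integral has mean zero because $b$ and $v'$ are bounded. Hence
$$
v(x)=E\sum_{\tau_n\le S}e^{-\delta\tau_n}\Delta_n+E\int_0^Se^{-\delta t}(\delta v-\mathcal L^{\mathbf q_t}v)(X_t)\,dt+E\big[e^{-\delta S}v(X_S)\big]. \tag{4.3}
$$
The last two terms are nonnegative. Letting $T\to\infty$ gives
$$
v(x)\ge E\sum_{\tau_n\le\tau}e^{-\delta\tau_n}(k\xi_n-K)^+\ge V_\alpha(x). \tag{4.4}
$$

Under $\alpha^*$, we have $\Delta_n=k\xi_n-K$, and the integral in (4.3) vanishes. The last term is at most $e^{-\delta T}v(\hat x)$, because $X\le\hat x$ and $X_\tau=0$ on $\{\tau<\infty\}$. Letting $T\to\infty$ gives $v=V_{\alpha^*}$. $\Box$

## 5. Solution to the QVI

### 5.1. The equation between payments

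For a function $\psi$ with $\psi'>0$, the equation $\sup_{\mathbf q}\mathcal L^{\mathbf q}\psi=\delta\psi$ says that $h(-\psi''/\psi')=\delta\psi/\psi'$. We therefore construct $u=\delta\psi/\psi'$ first.

Let $\Gamma=h^{-1}$. Since $k_0<0$, Lemma 3.2 shows that $\Gamma$ is defined and continuous on $[0,\infty)$. It is positive on $[0,K_2)$, and $\Gamma(s)=(K_2-s)/K_1$ for $s\ge K_2$. Thus $\delta+s\Gamma(s)$ is at least $\delta$ on $[0,K_2]$. Beyond $K_2$ it is a concave quadratic, with a first zero $\bar s>K_2$. Consequently
$$
\Phi(z)=\int_0^z\frac{ds}{\delta+s\Gamma(s)}
$$
is an increasing $C^1$ diffeomorphism from $[0,\bar s)$ onto $[0,\infty)$. Define
$$
u=\Phi^{-1},\qquad x_0=\Phi(K_2),\qquad\gamma^*(x)=\Gamma(u(x)),\qquad\mathbf m^*(x)=\mathbf m(\gamma^*(x)),
$$
$$
U(x)=\exp\Big(-\int_{x_0}^x\gamma^*(z)\,dz\Big),\qquad\psi(x)=\int_0^xU(z)\,dz.
$$
The function $\gamma^*$ is continuous and strictly decreasing, and vanishes at $x_0$. In particular, $\psi$ is $C^2$, and $\mathbf m^*$ meets the requirements on $\mathbf r$ in Definition 4.1.

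Let $r_-<0<r_+$ be the roots of $K_1r^2+K_2r-\delta=0$, and put
$$
\beta_1=\frac{r_-}{r_+(r_--r_+)}>0,\qquad\beta_2=\frac{r_+}{r_-(r_+-r_-)}.
$$

**Lemma 5.1.** *We have $\delta\psi=uU$. For all $x\ge0$ and all treaties, $\mathcal L^{\mathbf q}\psi(x)\le\delta\psi(x)$, with equality for $\mathbf q=\mathbf m^*(x)$. Moreover,*
$$
\psi(x)=\beta_1e^{r_+(x-x_0)}+\beta_2e^{r_-(x-x_0)},\qquad x\ge x_0. \tag{5.1}
$$
*The function $U$ decreases strictly on $[0,x_0]$ to $U(x_0)=1$, and then increases strictly to $\infty$.*

**Proof.** By construction,
$$
u'=\delta+u\gamma^*,\qquad U'=-\gamma^*U,\qquad u(0)=0.
$$
Hence $(uU)'=\delta U$, and so $uU=\delta\psi$. Since $u=h(\gamma^*)$, it follows that
$$
\mathcal L^{\mathbf q}\psi-\delta\psi=U\,\big[J_{\gamma^*}(\mathbf q)-h(\gamma^*)\big].
$$
Lemma 3.2 now gives the inequality and the equality.

For $x\ge x_0$, the equality reads $K_1\psi''+K_2\psi'=\delta\psi$. Together with $\psi'(x_0)=1$ and $\psi''(x_0)=0$, this gives (5.1), and hence $U(\infty)=\infty$. The monotonicity of $U$ follows from the sign of $\gamma^*$. $\Box$

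### 5.2. The dividend barriers

For $0<c\le k$, let
$$
I(c)=\int_0^\infty\big(k-cU(z)\big)^+dz.
$$
By the shape of $U$, this function is finite, continuous and strictly decreasing, with $I(0+)=\infty$ and $I(k)=0$. So $I(c^*)=K$ for a unique $c^*\in(0,k)$. Define the barriers by
$$
[\tilde x,\hat x]=\{x\ge0:c^*U(x)\le k\}.
$$
Then $0\le\tilde x<x_0<\hat x$ and $c^*U(\hat x)=k$. Finally, set
$$
W(x)=c^*\psi(x\wedge\hat x)+k(x-\hat x)^+.
$$

**Theorem 5.2.** *The function $W$ is $C^1$, and is $C^2$ away from $\hat x$. Together with $\alpha^*=(\mathbf m^*,\tilde x,\hat x)$, it satisfies the hypotheses of Theorem 4.2. In particular, it solves the QVI.*

**Proof.** The smoothness follows from $c^*U(\hat x)=k$. Clearly $W(0)=0$, and $W'$ is positive and bounded.

For $x<\hat x$, Lemma 5.1 gives (4.1) and its equality case. For $x\ge\hat x$, we use $K_2=u(x_0)<u(\hat x)$ to get
$$
\mathcal L^{\mathbf q}W(x)=k\,d(\mathbf q)\le kK_2<c^*U(\hat x)u(\hat x)=\delta W(\hat x)\le\delta W(x).
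$$

The function $k-W'$ is negative on $[0,\tilde x)$, nonnegative on $[\tilde x,\hat x]$ and zero afterwards. So for $0\le y<x$,
$$
k(x-y)-W(x)+W(y)=\int_y^x(k-W'(z))\,dz\le\int_{\tilde x}^{\hat x}(k-c^*U(z))\,dz=I(c^*)=K,
$$
with equality for $y=\tilde x$ and $x\ge\hat x$. This is (4.2) and its equality case. $\Box$

## 6. The value function and the optimal strategy

Theorems 4.2 and 5.2 solve the problem. To state the solution also in the variables of CYW, put
$$
H(y)=d(y,\rho(y))-\tfrac12A(y)\,b^2(y,\rho(y)),\qquad y>0.
$$
By Lemma 3.2, $H=h\circ A$. Hence $H$ increases continuously and strictly from $k_0$ to $K_2$, and has a unique zero $q_0$. Let
$$
G(y)=\int_{q_0}^y\frac{H'(z)}{\delta+H(z)A(z)}\,dz\quad(y\ge q_0),\qquad
\kappa(y)=k_0+c_1\theta_1\Big(g_1(y)-\frac{E[(Z_1\wedge y)^2]}{2y}\Big).
$$
Let $z_\ell$ be the largest zero of $\ell_1$. Let $z_\kappa$ be the first zero of $\kappa$, with $z_\kappa=\infty$ if there is none.

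**Theorem 6.1.**

*(i) The two-barrier excess-of-loss strategy $\alpha^*=(\mathbf m^*,\tilde x,\hat x)$ is optimal among all admissible strategies, and*
$$
V(x)=\begin{cases}
c^*\displaystyle\int_0^x\exp\Big(\int_z^{x_0}\gamma^*(y)\,dy\Big)dz,&0\le x<x_0,\\[2mm]
c^*\big[\beta_1e^{r_+(x-x_0)}+\beta_2e^{r_-(x-x_0)}\big],&x_0\le x<\hat x,\\[1mm]
V(\tilde x)+k(x-\tilde x)-K,&x\ge\hat x.
\end{cases}
$$
*With $\bar c=k/U(0)$, we have $\tilde x>0$ if and only if $I(\bar c)>K$. Otherwise the first dividend takes the whole surplus and is the last.*

*(ii) We have $x_0=G(\infty)<\infty$, and $\mathbf m^*(x)=(\infty,\infty)$ for $x\ge x_0$. For $0\le x<x_0$,*
$$
m_1^*(x)=G^{-1}(x),\qquad m_2^*(x)=\rho(G^{-1}(x)),\qquad\gamma^*(x)=A(G^{-1}(x)).
$$

*(iii) If $z_\ell\le z_\kappa$, then $m_2^*=\ell_2^{-1}(\ell_1(m_1^*))$ on $[0,x_0)$. If $z_\ell>z_\kappa$, then $q_0=z_\kappa$ and this formula holds on $[\tilde x_0,x_0)$, where $\tilde x_0=G(z_\ell)$. On $[0,\tilde x_0)$ we then have $m_2^*=0$ and $\gamma^*=\theta_1/m_1^*$.*

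**Proof.** (i) Theorems 4.2 and 5.2 give $V=W=V_{\alpha^*}$. The displayed formula follows from (5.1) and the equality case of (4.2). Next, $\tilde x>0$ means $c^*>\bar c$, which is equivalent to $I(\bar c)>K$. Every payment under $\alpha^*$ has net value at least $W(\hat x)-W(\tilde x)>0$, while $V_{\alpha^*}(0)=0$. So almost surely no payment follows one that leaves zero surplus.

(ii) By convexity, $\ell_1\le0$ on $[0,z_\ell]$ and $\ell_1>0$ on $(z_\ell,\infty)$. The concave function $\ell_2^{-1}$ is locally Lipschitz on $(0,\infty)$, so $H=h\circ A$ is locally Lipschitz away from $z_\ell$. Being continuous and monotone, $H$ is locally absolutely continuous. Since $\Gamma\circ H=A$, the substitution $s=H(z)$ gives $G=\Phi\circ H$. Therefore $G(\infty)=\Phi(K_2)=x_0$ and $\gamma^*(G(y))=\Gamma(H(y))=A(y)$. Now apply (3.3).

(iii) On $[z_\ell,\infty)$ we have $\rho=\ell_2^{-1}\circ\ell_1$. On $(0,z_\ell]$ we have $\rho=0$, $A(y)=\theta_1/y$ and $H=\kappa$. Thus $q_0<z_\ell$ if and only if $z_\kappa<z_\ell$, and then $q_0=z_\kappa$. Since $m_1^*$ increases from $q_0$, the assertions follow from (ii). $\Box$

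**Remark 6.1.** This is Theorem 6.1 of CYW, who write $l_j,\ k(\cdot),\ z_l,\ z_k$ for $\ell_j,\ \kappa,\ z_\ell,\ z_\kappa$. Our $I$ equals their $I_1$ on $[\bar c,k]$ and their $I_2$ on $(0,\bar c]$. When $z_\ell\le z_\kappa$, the formula for $V$ is their (5.16). When $z_\ell>z_\kappa$, splitting the integral at $\tilde x_0$ gives their (5.24), with
$$
R_1=G\ \text{ on }[z_\kappa,z_\ell],\qquad R_2=G-\tilde x_0\ \text{ on }[z_\ell,\infty),
$$
$$
C_1=c^*U(\tilde x_0),\qquad C_2=c^*,\qquad C_3=c^*\psi(\tilde x_0)=C_1\kappa(z_\ell)/\delta.
$$

**Remark 6.2.** Suppose that (2.2) counts only payments with $\tau_n<\tau$. The bound $V\le W$ still follows from the first inequality in (4.4). If $\tilde x>0$, then $\alpha^*$ makes no payment at ruin, and nothing changes. If $\tilde x=0$, use the strategy $(\mathbf m^*,\varepsilon,\hat x)$ with small $\varepsilon>0$. Its payments satisfy
$$
\Delta_n\ge W(\hat x)-W(\varepsilon),\qquad\Delta_n-(k\xi_n-K)=k\varepsilon-W(\varepsilon)\le k\varepsilon.
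$$
By (4.3), its value is at least $\big(1-k\varepsilon/(W(\hat x)-W(\varepsilon))\big)W(x)$. Letting $\varepsilon\downarrow0$ gives $V=W$ again.

## 7. More than two classes

Sections 4 and 5 do not depend on the number of classes. Consider $N\ge2$ classes under the same assumptions on claims and loadings. With $c_{jl}=\sum_i\lambda_ip_{ij}p_{il}$, the cross term in $b^2$ becomes $\sum_{j\ne l}c_{jl}E[q_j(Z_j)]E[q_l(Z_l)]$, summed over ordered pairs.

**Theorem 7.1.** *For each $\gamma>0$, the system*
$$
m_j=\Big(\frac{\theta_j}{\gamma}-\sum_{l\ne j}\frac{c_{jl}}{c_j}\,g_l(m_l)\Big)^+,\qquad j=1,\dots,N, \tag{7.1}
$$
*has a unique solution $\mathbf m(\gamma)$. Put $\mathbf m(\gamma)=(\infty,\dots,\infty)$ for $\gamma\le0$. With this map in place of (3.3), Theorem 6.1(i) holds for $N$ classes.*

**Proof.** Brouwer's fixed point theorem on $\prod_j[0,\theta_j/\gamma]$ gives a solution. Identity (3.2) holds with $w_j$ equal to the expression in parentheses in (7.1). Since $p_{ij}\ge p_{ij}^2$, its quadratic term satisfies
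$$
Q=\sum_jc_jE[D_j^2]+\sum_{j\ne l}c_{jl}E[D_j]E[D_l]\ge\sum_jc_j\operatorname{Var}(D_j)+\sum_i\lambda_i\Big(\sum_jp_{ij}E[D_j]\Big)^2.
$$
So every solution maximizes $J_\gamma$. For two solutions $\mathbf m$ and $\mathbf m'$, (3.2) then forces $Z_j\wedge m_j'-Z_j\wedge m_j$ to have zero variance. As $0<F_j<1$ on $(0,\infty)$, this gives $\mathbf m=\mathbf m'$.

Uniqueness and local boundedness make $\mathbf m(\gamma)$ continuous on $(0,\infty)$. The $g_l$ are bounded, so (7.1) shows that each $m_j(\gamma)$ tends to $\infty$ as $\gamma\downarrow0$ and to $0$ as $\gamma\to\infty$. The zero vector does not solve (7.1), so $b(\mathbf m(\gamma))>0$. Adding the optimality inequalities at $\gamma$ and $\gamma'$ gives
$$
(\gamma'-\gamma)\big[b^2(\mathbf m(\gamma))-b^2(\mathbf m(\gamma'))\big]\ge0,
$$
so $b(\mathbf m(\cdot))$ is nonincreasing.

These are all the properties of $\mathbf m$ used in the second half of the proof of Lemma 3.2, in Section 5 and in the proof of Theorem 6.1(i). Those arguments therefore apply unchanged. $\Box$
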